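# A Worst-Case Logarithmic Barrier for δ-Models Fitted with Radial Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A δ-model represents the distributional successor measure by $m$ atoms, fitted with a two-level maximum mean discrepancy (MMD). We ask how accurate its zero-shot return distributions are when the population loss is minimized exactly. For rewards of unit kernel norm, $m$ independently sampled atoms give Wasserstein error $O(m^{-1/2})$. We show that for every characteristic radial model kernel, every discount $\gamma\ge 1/2$ and every large $m$, there is a finite MDP on which all minimizers have error $\Omega(1/\log m)$. This holds for continuous, characteristic, translation-invariant state kernels that vanish at infinity. It allows bandwidths adapted within a fixed range, and adversarial feature maps of bounded distortion. With a fixed state kernel, the rate is tight for the inverse multiquadric, energy and Laplace model kernels once $m$ exceeds a polynomial in the horizon. For the energy kernel, we also rule out every polynomial worst-case rate on the state space $[0,1]$, and show that a non-invertible critic restores one.

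## 1 Introduction

The distributional successor measure (DSM) of Wiltzer et al. (2024a) is the law of the discounted occupancy measure of a random trajectory. It determines the return distribution of every deterministic reward, so that risk can be evaluated on new tasks without further learning. Wiltzer et al. approximate it by a *δ-model*, a uniform distribution over $m$ state distributions called atoms. They train it with an MMD whose kernel is a radial function of a second MMD. Their experiments improve as $m$ grows, which raises the question of how much accuracy additional atoms can buy.

Existing theory is encouraging. Sampling $m$ atoms independently from the DSM gives zero-shot error $O(m^{-1/2})$, uniformly over rewards of unit kernel norm and in any dimension (Boedihardjo, 2024). With energy kernels, dynamic programming over $m$ particles attains *MMD* error $O(m^{-1/2})$ (Wiltzer et al., 2024b). One would expect optimized atoms to predict returns at least as well as random ones.

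This paper shows that they can be exponentially less efficient. For each large $m$ we construct an MDP on which minimizing the loss gives zero-shot error of order $1/\log m$, and overestimates the conditional value at risk (CVaR) by the same order. A worst-case guarantee at accuracy $\varepsilon$ therefore fails for every $m$ between a constant and $e^{c/\varepsilon}$. The result covers Gaussian and rational quadratic state kernels, and every characteristic radial model kernel, including those that make the Bellman operator a contraction. It involves no sampling error, no function approximation and no local minimum.

We prove a matching upper bound for the inverse multiquadric, energy and Laplace model kernels with a fixed state kernel. We also examine the adversarial state kernel of Wiltzer et al. (2024a), which is built from an invertible network. Critics of bounded distortion do not escape the barrier. A critic that projects onto one reward, combined with the energy kernel, gives a polynomial rate.

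## 2 Background

Fix a policy $\pi$ in an MDP with finite state set $\mathcal X$, contained in an ambient space such as $\mathbb R^d$. Write $p^\pi$ for the state transition kernel and $H=(1-\gamma)^{-1}$ for the horizon. The letters $c,C$ denote positive constants that may change from line to line.

### 2.1 The DSM and Zero-Shot Error

The DSM $\daleth^\pi(x)$ is the law of $(1-\gamma)\sum_{t\ge0}\gamma^t\delta_{X_t}$ given $X_0=x$. It is the fixed point of the operator $\mathcal T^\pi$, where $(\mathcal T^\pi\daleth)(x)$ is the law of $(1-\gamma)\delta_x+\gamma\theta$ with $X'\sim p^\pi(\cdot\mid x)$ and $\theta\sim\daleth(X')$. A δ-model assigns to each state an element of
$$\mathcal D_m=\Big\{\tfrac1m\textstyle\sum_{i=1}^m\delta_{\theta_i}:\theta_i\in\mathscr P(\mathcal X)\Big\}.$$

For $\nu\in\mathscr P(\mathscr P(\mathcal X))$, let $\nu^r$ be the law of $\int r\,d\theta$ when $\theta\sim\nu$. Then $\daleth^\pi(x)^r$ is the law of the return, normalized by $1-\gamma$.

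Let $\kappa$ be a **state kernel** with $\kappa(x,x)\le1$ and reproducing kernel Hilbert space (RKHS) norm $\|\cdot\|_\kappa$. The *embedding* of an atom $\theta$ is $\int\kappa(x,\cdot)\,\theta(dx)$, and $\mathrm{MMD}_\kappa$ is the distance between embeddings. We measure accuracy by
$$\mathrm{err}(\daleth)=\max_x\ \sup_{\|r\|_\kappa\le1}W_1\big(\daleth(x)^r,\daleth^\pi(x)^r\big).$$
These are exactly the rewards whose expectations the state kernel controls.

Our benchmark is Corollary 1.3 of Boedihardjo (2024). It concerns any law on a Euclidean unit ball and its empirical measure from $m$ independent samples. It bounds the expected largest $W_1$ distance between their one-dimensional projections by $Cm^{-1/2}$, with $C$ universal. Applied to embeddings, it gives, for every $\mu$,
$$\min_{\nu\in\mathcal D_m}\ \sup_{\|r\|_\kappa\le1}W_1(\nu^r,\mu^r)\le Cm^{-1/2}.\tag{1}$$

### 2.2 Two-Level MMD Losses

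**Definition 2.1 (Profile).** A *profile* is a function
$$\psi(s)=bs+\int_0^\infty(1-e^{-ts})\,\Lambda(dt),$$
where $b\ge0$ and $\Lambda$ is a nonzero measure on $(0,\infty)$ with $\int\min(1,t)\,\Lambda(dt)<\infty$.

By Schoenberg (1938), the continuous radial kernels that are conditionally positive definite on every Hilbert space are $-\psi(\|u-u'\|^2)$, up to an additive constant and with $\Lambda=0$ allowed. The excluded case $\Lambda=0$ compares only means. Profiles are thus what we mean by characteristic radial **model kernels**. Examples include:

- the inverse multiquadric $1-(1+s)^{-1/2}$, used by Wiltzer et al. (2024a);
- the energy profile $\sqrt s$;
- the Laplace profile $1-e^{-\sqrt s}$;
- the Gaussian profile $1-e^{-s}$.

For a bandwidth $\sigma$ and a feature map $f$, put $\kappa_f(x,x')=\kappa(f(x),f(x'))$. The squared two-level MMD is
$$L_{\sigma,f}(\nu,\mu)=-\iint\psi\big(\mathrm{MMD}^2_{\kappa_f}(\theta,\theta')/\sigma^2\big)\,d(\nu-\mu)(\theta)\,d(\nu-\mu)(\theta').$$

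Fix $B\ge1$. A pair $(\sigma,f)$ is *admissible* if $\sigma\in[1/B,B]$ and $f:\mathbb R^d\to\mathbb R^d$ changes every distance by a factor in $[1/B,B]$. Invertible residual networks of fixed depth and fixed spectral bound satisfy this for some $B$ (Behrmann et al., 2019).

**Definition 2.2 (Fitted sequence).** A sequence $(\daleth_k)$ of δ-models is *fitted* if, for all $k$ and $x$,
$$\daleth_{k+1}(x)\in\arg\min_{\nu\in\mathcal D_m}\ \sup_{(\sigma,f)\in S_{k,x}}L_{\sigma,f}\big(\nu,(\mathcal T^\pi\daleth_k)(x)\big).$$
Here $S_{k,x}$ is any nonempty set of admissible pairs, and may depend on earlier iterates. The *state kernel is fixed* if $f$ is always the identity.

Singletons $S_{k,x}$ describe fixed or adaptively chosen kernels, and larger sets describe adversarial training. A fixed point of the projected Bellman update is a constant fitted sequence.

## 3 The Logarithmic Barrier

### 3.1 Minimizers Cannot Be Trusted Beyond $O(\log m)$ Moments

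Take any two laws that share logarithmically many moments. Our main result gives an MDP whose return law is their mixture, while every minimizer reports only the first of them. For a law $\lambda$ on $[0,1]$, write $\lambda_\beta$ for its image under $w\mapsto\beta w$. All proofs are in Appendix A.

**Theorem 3.1.** *Let $\kappa$ be a continuous, characteristic, translation-invariant kernel on $\mathbb R^d$ that vanishes at infinity and has $\kappa(x,x)=1$. Let $\psi$ be any profile and let $B\ge1$. There are constants $c,C,m_0$, depending only on $\psi$ and $B$, with the following property.*

*Let $\gamma\in[1/2,1)$ and $m\ge m_0$. Let $\lambda,\lambda'$ be laws on $[0,1]$ whose first $\lceil C\log m\rceil$ moments agree. Then there are a finite MDP with states in $\mathbb R^d$, a state $x_0$, a reward with $\|r\|_\kappa=1$, a scale $\beta\in[1/8,1/2]$ and a model distribution $\nu_*\in\mathcal D_m$ such that, with $\mu=\daleth^\pi(x_0)$:*

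1. *$W_1\big(\mu^r,\tfrac12(\lambda_\beta+\lambda'_\beta)\big)\le C/m$ and $W_1(\nu_*^r,\lambda_\beta)\le C/m$.*
2. *For every admissible $(\sigma,f)$ and every $\nu\in\mathcal D_m$,*
$$L_{\sigma,f}(\nu,\mu)-L_{\sigma,f}(\nu_*,\mu)\ge\frac{c\,W_1(\nu^r,\nu_*^r)^2-Cm^{-1/4}}{m}.$$
3. *Every fitted sequence satisfies $\limsup_kW_1(\daleth_k(x_0)^r,\lambda_\beta)\le Cm^{-1/8}$.*

Let $\mathrm{CVaR}_\tau$ denote the mean of the lowest $\tau$-fraction of a law. A classical choice of $\lambda,\lambda'$ gives the following.

**Corollary 3.2.** *Take $\kappa,\psi,B,\gamma$ as in Theorem 3.1, and let $\tau\in(0,1/2]$. For every $m\ge m_0(\psi,B,\tau)$ there are a finite MDP, a state $x_0$ and a unit-norm reward $r$ such that every fitted sequence satisfies*
$$\liminf_k\ \mathrm{CVaR}_\tau\big(\daleth_k(x_0)^r\big)-\mathrm{CVaR}_\tau\big(\daleth^\pi(x_0)^r\big)\ge\frac{c}{\log m},$$
*where $c=c(\psi,B)$. Taking $\tau=1/2$ gives $\liminf_k\mathrm{err}(\daleth_k)\ge c/\log m$.*

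**The construction.** From $x_0$ the agent enters one of many deterministic paths. There are $m$ *heavy* paths, whose returns follow $\lambda$, and $m^2$ *light* paths, whose returns follow $\lambda'$. Each group has total probability $1/2$. Every path first spends a constant share of its discounted time in a region of its own.

These private regions keep distinct paths a constant distance apart. The model kernel therefore compares them away from the origin, where every profile is analytic. This makes the cost of confusing $\lambda$ with $\lambda'$ negligible.

Meanwhile, each atom pays a self-interaction cost of order $1/m^2$, which is refunded when it sits alone on a heavy path. The optimizer therefore memorizes the heavy paths and discards half of the probability mass.

**Remark 3.3.** Part 2 compares models against the true DSM. Bootstrapping is thus not the source of the error, and exact Monte Carlo targets do not remove it.

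### 3.2 Compact and Low-Dimensional State Spaces

The MDP of Theorem 3.1 has many well-separated regions. The energy profile is a natural candidate to do better on small state spaces. It makes the Bellman operator contractive, and for scalar returns it recovers quantile projection (Nguyen-Tang et al., 2021; Lhéritier and Bondoux, 2022). A second construction limits what it can achieve there.

**Theorem 3.4.** *Use the energy profile and a fixed state kernel, and let $\gamma\in[1/2,1)$.*

*(a) Let $\kappa$ be continuous and characteristic on $[0,1]$, and let $a>0$. There is $c=c(\kappa,\gamma,a)>0$ such that, for every $m\ge2$, some finite MDP with states in $[0,1]$ has*
$$\liminf_k\mathrm{err}(\daleth_k)\ge c\,m^{-a}$$
*for every fitted sequence.*

*(b) Let $\kappa(x,x')=\langle x,x'\rangle$ on the unit ball of $\mathbb R^d$, with $d\ge2$. For every $m\ge2$, some finite MDP with states in this ball has*
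$$\liminf_k\mathrm{err}(\daleth_k)\ge \frac{c\,m^{-1/(d-1)}}{\log^2m}$$
*for every fitted sequence, with $c$ universal.*

Part (b) is particle dynamic programming with $d$-dimensional rewards, as studied by Wiltzer et al. (2024b). Their $m^{-1/2}$ guarantee in MMD thus coexists with a curse of dimensionality in zero-shot error. Dimension $O(\log m)$ already forces error $\Omega(1/\log^2m)$.

## 4 Upper Bounds

### 4.1 The Logarithmic Rate Is Attained

Call a profile *exponentially bounded below* if, for some $A$, we have $\Lambda(dt)\ge e^{-At}dt$ on $[A,\infty)$. The inverse multiquadric, energy and Laplace profiles qualify. Their measures $\Lambda$ have densities proportional to $t^{-1/2}e^{-t}$, $t^{-3/2}$ and $t^{-3/2}e^{-1/(4t)}$ respectively.

**Theorem 4.1.** *Let $\psi$ be exponentially bounded below. There is $C=C(\psi,B)$ such that, for every finite MDP, every fixed state kernel and every $m\ge\max(2,H^C)$, every fitted sequence satisfies*
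$$\limsup_k\mathrm{err}(\daleth_k)\le \frac{C}{\log m}.$$

The bound does not depend on the number of states or on their dimension, and it does not require a contraction in the MMD. For these profiles and a fixed state kernel as in Theorem 3.1, the worst-case error is therefore $\Theta(1/\log m)$ at every $\gamma\in[1/2,1)$.

### 4.2 Critics That Discard Information

A critic of bounded distortion cannot merge the private regions of our construction. A projection can. Consider the energy profile with an adversarial rank-one state kernel $r(x)r(x')$:
$$L_{\rm proj}(\nu,\mu)=\sup_{\|r\|_\kappa\le1}\ -\iint|z-z'|\;d(\nu^r-\mu^r)(z)\,d(\nu^r-\mu^r)(z').$$

**Proposition 4.2.** *In any finite MDP, suppose that each $\daleth_{k+1}(x)$ minimizes $L_{\rm proj}(\cdot,(\mathcal T^\pi\daleth_k)(x))$ over $\mathcal D_m$. Then $\limsup_k\mathrm{err}(\daleth_k)\le CHm^{-1/4}$, with $C$ universal.*

This is a short consequence of known results. It shows that some restriction on the critic is necessary for our lower bounds. We make no claim that $L_{\rm proj}$ can be optimized efficiently.

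## 5 Related Work

The closest work is Wiltzer et al. (2024b), which bounds the MMD error of particle dynamic programming for vector rewards, with the tabular DSM as an example. It builds on the MMD methods of Nguyen-Tang et al. (2021) and Zhang et al. (2021). We study the scalar return distributions read off from the particles, whose worst-case error is much larger.

Point sets that minimize the energy distance are the support points of Mak and Joseph (2018). Mak and Joseph (2017) modify the kernel to improve their low-dimensional projections. Colasanto et al. (2026) give sharp rates for the optimal value of the loss with power kernels. Chen et al. (2026) show that stationary MMD points integrate RKHS functions faster than the MMD predicts. Our test functions need not lie in the RKHS of the model kernel.

It is known that a small MMD can hide a large discrepancy. Vayer and Gribonval (2023) show this for smooth kernels and Wasserstein distances, and Kurkin et al. (2025) show it on the hypercube. Yan and Zhang (2023) relate the power of high-dimensional kernel tests to low-order moments. Raj et al. (2026) exhibit poor exact minimizers of losses that depend on a bounded list of expectations. Our losses are characteristic, and we show that they *strictly prefer* inaccurate models when accurate ones of the same size exist.

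Moment matching is a standard lower-bound device (Lepski et al., 1999; Cai and Low, 2011). The critic of Section 4.2 follows the max-slicing idea of Deshpande et al. (2019).

## 6 Conclusion

Polynomially many atoms suffice to represent the DSM for all unit-norm rewards. Under the assumptions of Theorem 3.1, exact minimization of a radial two-level MMD does not find them in the worst case. For the inverse multiquadric and energy kernels with a fixed state kernel, the resulting rate is exactly logarithmic.

Our hard MDPs depend on $m$, and our results concern population losses. We do not model finite state samples, bandwidths recomputed from each sampled transition, or the path taken by gradient descent. Non-radial model kernels, and profiles that change with $m$, remain open.

## Appendix A: Proofs

### A.1 Preliminaries

Let $\xi$ be a signed measure of mass zero on a bounded subset of a Hilbert space. Definition 2.1 gives
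$$-\iint\psi(\|u-u'\|^2)\,d\xi\,d\xi=2b\Big\|\int u\,d\xi\Big\|^2+\int Q_t(\xi)\,\Lambda(dt),\tag{2}$$
where
$$Q_t(\xi)=\iint e^{-t\|u-u'\|^2}d\xi\,d\xi=\sum_{k\ge0}\frac{(2t)^k}{k!}\Big\|\int e^{-t\|u\|^2}u^{\otimes k}\,d\xi\Big\|^2.\tag{3}$$
In particular, the square root of the loss is a seminorm.

Call an MDP a *fan* if every state other than $x_0$ has a deterministic successor and no transition enters $x_0$.

**Lemma A.1.** *Consider a fitted sequence in a fan, and suppose that the state kernel is characteristic or fixed. Then*
$$L_{\sigma,f}(\nu,(\mathcal T^\pi\daleth_k)(x_0))-L_{\sigma,f}(\nu,\daleth^\pi(x_0))\to0,$$
*uniformly in $\nu$ and in the pairs $(\sigma,f)$ in use.*

*Proof.* At $x\ne x_0$ the Bellman target lies in $\mathcal D_m$, so the minimal loss is zero. Gaussian kernels are strictly positive definite and $\Lambda\neq0$. By (2), $\daleth_{k+1}(x)$ therefore has the same embedded atoms as its target, and the same atoms if $\kappa$ is characteristic.

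By induction, the embedded atoms of $\daleth_k(x)$ lie within $2\gamma^k$ of the embedded true occupancy measure at $x$. The claim follows from the uniform continuity of $\psi$ on bounded intervals. ∎

We also use the fact that, for $\gamma\ge1/2$, the sums $(1-\gamma)\sum_t\gamma^t\omega_t$ with $\omega_t\in\{0,1\}$ fill $[0,1]$. This holds because $[0,\gamma]\cup[1-\gamma,1]=[0,1]$. Words with finitely many ones give a dense subset.

### A.2 Proof of Theorem 3.1

Absorb $\sigma$ into $\psi$. All constants below are uniform over $\sigma\in[1/B,B]$ and $\gamma\in[1/2,1)$.

There is a fixed interval $[t_0,t_1]\subset(0,\infty)$ with $\Lambda([t_0,t_1])\ge c$. We use three estimates:
$$|\psi(s')-\psi(s)|\le C|s'-s|\qquad(s\ge1/16,\ s'\ge0),\tag{4}$$
$$\psi(s')-\psi(s)\ge c(s'-s)\qquad(0\le s\le s'\le4),\tag{5}$$
$$\psi(s)+\psi(s')-\psi(s+s')\ge c\,ss'\qquad(0\le s,s'\le2).\tag{6}$$
For (4), concavity bounds the slope of any chord with endpoint $s$ by $\psi(s)/s\le16\psi(1/16)$. For (5), use $\psi'(4)\ge\int te^{-4t}\Lambda(dt)$. The left side of (6) equals $\int(1-e^{-ts})(1-e^{-ts'})\Lambda(dt)$.

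**Step 1: the MDP.** Let $q$ be the least integer with $\gamma^q\le1/2$. Put
$$\beta=\gamma^{q+1}\in[1/8,1/2],\qquad\alpha=\gamma-\beta\ge1/4,\qquad N=m^2.$$
Choose $w_1,\dots,w_m$ whose empirical law is within $2/m$ of $\lambda$ in $W_1$. Choose $w_{m+1},\dots,w_{m+N}$ likewise for $\lambda'$. By perturbing quantiles, we may take each $w_j$ to be the value of a binary word with finitely many ones.

Each state carries a label. The *common* labels are $o,+,-$, and the *private* labels are $1,\dots,m+N$. The source $x_0$ has label $o$. It enters path $j$ with probability $1/(2m)$ if $j\le m$, and $1/(2N)$ otherwise.

The paths are disjoint and deterministic. Path $j$ begins with $q$ states labelled $j$. It then spells the word for $w_j$, using $+$ for one and $-$ for zero. It ends in an absorbing state labelled $-$.

In Steps 2–5 we use the ideal state kernel $\mathbf 1\{\text{same label}\}$ and the reward $\mathbf 1\{\text{label is }+\}$. An atom then embeds as its vector of label masses $u=(a,v)$. Here $a\in\mathbb R_+^3$ is the common part and $v\in\mathbb R_+^{m+N}$ is the private part. Path $j$ embeds as
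$$y_j=(a_j^*,\alpha e_j),\qquad a_j^*=(1-\gamma,\ \beta w_j,\ \beta(1-w_j)),$$
and has return $\beta w_j$. Let $\nu_*$ be uniform on the occupancy measures of paths $1,\dots,m$. Part 1 then holds for the ideal reward.

**Step 2: splitting the loss.** Define
$$D(u,u')=\|a-a'\|^2+\|v\|^2+\|v'\|^2,\qquad K(u,u')=\psi(D)-\psi(D-2\langle v,v'\rangle).$$
With $\xi=\nu-\mu$, the ideal loss is $L(\nu)=L_0(\nu)+L_1(\nu)$, where
$$L_0=-\iint\psi(D)\,d\xi\,d\xi,\qquad L_1=\iint K\,d\xi\,d\xi.$$
The kernel $e^{-tD}$ is positive definite, and
$$L_0=2b\Big\|\int a\,d\xi\Big\|^2+\int\Big(\iint e^{-tD}d\xi\,d\xi\Big)\Lambda(dt),\tag{7}$$
$$K=2b\langle v,v'\rangle+\int e^{-tD}\big(e^{2t\langle v,v'\rangle}-1\big)\Lambda(dt).$$
Hence $L_0\ge0$ and $L_1\ge0$. Since $v,v'\ge0$, we also have $K\ge0$ pointwise.

**Step 3: the loss of $\nu_*$.** Put $A_*=\psi(2\alpha^2)\in[c,C]$. Since $K(y_j,y_l)=A_*\mathbf 1\{j=l\}$,
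$$L_1(\nu_*)=A_*\Big(\frac1{4m}+\frac1{4N}\Big)=\iint K\,d\mu\,d\mu.\tag{8}$$

To bound $L_0(\nu_*)$, let $G(z)=\psi(2\alpha^2+2\beta^2z^2)$. By (7),
$$\mathcal N(\chi)^2=-\iint G(w-w')\,d\chi\,d\chi$$
defines a seminorm on measures of mass zero on $[0,1]$. By (4), $\mathcal N(\delta_w-\delta_{w'})\le C|w-w'|$. Integrating over a coupling shows that $\mathcal N$ of a difference of two laws is at most $C$ times their $W_1$ distance.

The profile extends analytically to $\operatorname{Re}s>0$, where $|\psi(s)|\le C(1+|s|)$. Hence $G$ is analytic and bounded by $C$ on $\{|z|<2,\ |\operatorname{Im}z|<1/4\}$. Its Chebyshev truncation of degree $n$ therefore has error at most $Ce^{-cn}$ on $[-1,1]$.

If $\lambda,\lambda'$ share $n$ moments, then $\lambda-\lambda'$ annihilates this polynomial. So $\mathcal N(\lambda-\lambda')^2\le Ce^{-cn}\le m^{-2}$ once $n\ge C\log m$.

Finally, $\sqrt{L_0(\nu_*)}$ is half the seminorm of the difference between the two empirical laws of Step 1. The triangle inequality and (8) give
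$$L_0(\nu_*)\le Cm^{-2},\qquad c/m\le L(\nu_*)\le C/m.\tag{9}$$

**Step 4: competitive atoms use one private label.** Let $\nu$ have atoms $u_i=(a_i,v_i)$, and suppose that $L(\nu)\le2L(\nu_*)$. Let $j_i$ index a largest coordinate of $v_i$, and put
$$\varepsilon_i=\|v_i-\alpha e_{j_i}\|_1,\qquad\ell_i=\|v_i\|_1.$$
We claim that
$$\frac1m\sum_i\varepsilon_i\le Cm^{-1/4}.\tag{10}$$

By (7) and (9), some $t\in[t_0,t_1]$ has $\iint e^{-tD}d\xi\,d\xi\le C/m$. So every $g$ in the RKHS of $e^{-t\|a-a'\|^2}$ on $\mathbb R^3$ satisfies
$$\Big|\int g(a)e^{-t\|v\|^2}d\xi\Big|\le C\|g\|\,m^{-1/2}.\tag{11}$$
In this RKHS, $e^{-t\|a\|^2}\sum_kg_ka^k$ has squared norm $\sum_kg_k^2\,k!/(2t)^{|k|}$, in multi-index notation.

First take $g(a)=e^{-t\|a\|^2}(1-\alpha-a_o-a_+-a_-)^2$. It has norm at most $C$ and vanishes on the support of $\mu$. Its polynomial factor at $u_i$ is $(\ell_i-\alpha)^2$. By (11) and Cauchy–Schwarz,
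$$\frac1m\sum_i|\ell_i-\alpha|\le Cm^{-1/4}.\tag{12}$$

Next take $g(a)=e^{-\zeta\|a\|^2}$ with $\zeta=m^{-1/4}\le t_0$. Its squared norm is $(t^2/(\zeta(2t-\zeta)))^{3/2}\le C\zeta^{-3/2}$, and $|g-1|\le\zeta$ on the unit ball. So (11) gives
$$\frac1m\sum_ie^{-t\|v_i\|^2}-e^{-t\alpha^2}\le Cm^{-1/4}.$$
By (12), we may replace $e^{-t\alpha^2}$ by the average of $e^{-t\ell_i^2}$. Since $\|v_i\|^2\le\ell_i^2\le1$, this yields
$$\frac1m\sum_i\big(\ell_i^2-\|v_i\|^2\big)\le Cm^{-1/4}.\tag{13}$$

Let $s_i=\ell_i-v_{i,j_i}\in[0,1]$. The inequality $\|v_i\|^2\le\ell_iv_{i,j_i}$ gives $\ell_is_i\le\ell_i^2-\|v_i\|^2$. Moreover,
$$\alpha s_i\le\ell_is_i+|\ell_i-\alpha|,\qquad\varepsilon_i\le2s_i+|\ell_i-\alpha|.$$
Together with (12) and (13), these prove (10).

**Step 5: competitive atoms occupy distinct heavy paths.** Continue with the same $\nu$. By (8), $m^2(L_1(\nu)-L_1(\nu_*))=\sum_iR_i$, where
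$$R_i=\sum_{i'}K(u_i,u_{i'})-\sum_{j\le m}K(u_i,y_j)-\frac mN\sum_{j>m}K(u_i,y_j).$$

We bound these terms using (4).

- Since $D(u_i,y_j)\ge\alpha^2$, we have $K(u_i,y_j)\le Cv_{i,j}$. So the last term is at most $C/m$, and the terms with $j\le m$ and $j\ne j_i$ sum to at most $C\varepsilon_i$.
- Since $|\,\|v_i\|^2-\alpha^2|\le2\varepsilon_i$, we have $K(u_i,u_i)=\psi(2\|v_i\|^2)\ge A_*-C\varepsilon_i$.
- With $\Delta_i=\|a_i-a^*_{j_i}\|$, monotonicity of $\psi$, (4) and (6) give
$$K(u_i,y_{j_i})\le\psi(\Delta_i^2+2\alpha^2)-\psi(\Delta_i^2)+C\varepsilon_i\le A_*-c\Delta_i^2+C\varepsilon_i.$$

Consequently,
$$R_i\ge\sum_{i'\ne i}K(u_i,u_{i'})+c\Delta_i^2\,\mathbf 1\{j_i\le m\}+A_*\mathbf 1\{j_i>m\}-C\varepsilon_i-\frac Cm.$$

Call $i$ *good* if $\varepsilon_i\le\alpha/2$, $j_i\le m$, and no other $i'$ has both $\varepsilon_{i'}\le\alpha/2$ and $j_{i'}=j_i$. Put $E_i=\Delta_i^2$ for good $i$, and $E_i=1$ otherwise.

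If two atoms with $\varepsilon\le\alpha/2$ share a label, then $\langle v_i,v_{i'}\rangle\ge\alpha^2/4$, so $K(u_i,u_{i'})\ge c$ by (5). If $\varepsilon_i>\alpha/2$, then $1\le8\varepsilon_i$. In every case,
$$R_i\ge cE_i-C\varepsilon_i-C/m.$$

Match each good atom to $y_{j_i}$, which is an injective assignment. Match the remaining atoms to the remaining heavy paths arbitrarily. The return of atom $i$ moves by at most $\sqrt{E_i}$, so $W_1(\nu^r,\nu_*^r)^2\le\frac1m\sum_iE_i$. Using $L_0(\nu)\ge0$, (9) and (10), we obtain
$$m\big(L(\nu)-L(\nu_*)\big)\ge c\,W_1(\nu^r,\nu_*^r)^2-Cm^{-1/4}.\tag{14}$$
If instead $L(\nu)>2L(\nu_*)$, then (14) follows from (9) and $W_1\le1$. So (14) holds on all of $\mathcal D_m$.

**Step 6: placing the states in $\mathbb R^d$.** Fix $\eta>0$. Place the states at distinct points, with each label forming a tight cluster and the clusters far apart. The kernel $\kappa$ is continuous and vanishes at infinity, and admissible maps distort distances by at most $B$. We can therefore ensure that
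$$|\kappa_f(x,x')-\mathbf 1\{\text{same label}\}|\le\eta$$
for all states and all admissible $f$ at once.

Let $r=\kappa(x_+,\cdot)$, where $x_+$ is the centre of the $+$ cluster. It has norm one, and we may assume it is within $\eta$ of the ideal reward at every state.

Every squared state MMD now differs from its ideal value by at most $4\eta$. By uniform continuity of $\psi$, a small enough $\eta\le1/m$ makes every loss differ from its ideal value by at most $m^{-2}$. Every return changes by at most $1/m$. Parts 1 and 2 follow.

For Part 3, suppose that $W_1(\nu^r,\nu_*^r)>C'm^{-1/8}$, with $C'$ large. By Part 2, the loss of $\nu$ exceeds that of $\nu_*$ by a positive margin that does not depend on $\nu,\sigma,f$. By Lemma A.1, half of this margin persists against $(\mathcal T^\pi\daleth_k)(x_0)$ for all large $k$. So $\nu$ cannot be the minimizer in Definition 2.2. Part 1 finishes the proof. ∎

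### A.3 Proof of Corollary 3.2

Let $\epsilon_n$ be the error of the best uniform approximation of $|z|$ on $[-1,1]$ by a polynomial of degree $n$. Bernstein (1914) proved that $\epsilon_n\ge c/n$. By Cai and Low (2011, Lemma 1), for even $n$ there are symmetric laws $\chi,\chi'$ on $[-1,1]$ that share $n$ moments and satisfy $\int|z|\,d(\chi'-\chi)=2\epsilon_n$. Take the least even $n\ge C\log m$.

For a symmetric law $\chi$, let $\Gamma(\chi)$ be the law of a variable that equals $(1+Z)/2$ with probability $2\tau$, where $Z\sim\chi$, and equals $1$ otherwise. Its lowest $\tau$-fraction is the image of the lower half of $\chi$. Hence
$$\mathrm{CVaR}_\tau(\Gamma(\chi))=\tfrac12\Big(1-\int|z|\,d\chi\Big).$$

Apply Theorem 3.1 with $\lambda=\Gamma(\chi)$ and $\lambda'=\Gamma(\chi')$. Since $\Gamma$ is affine, the CVaR of $\lambda_\beta$ exceeds that of $\frac12(\lambda_\beta+\lambda_\beta')$ by $\beta\epsilon_n/2\ge c/\log m$. The functional $\mathrm{CVaR}_\tau$ is $(1/\tau)$-Lipschitz in $W_1$. Both claims now follow from Parts 1 and 3. ∎

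### A.4 Proof of Theorem 3.4

For the energy profile, the bandwidth only rescales the loss, so take $\sigma=1$. We work with embeddings and write $L$ for the loss. Here $\Lambda(dt)=t^{-3/2}dt/(2\sqrt\pi)$.

**Lemma A.2.** *Let $\nu_*$ be uniform on points $y_1,\dots,y_m$ of a Hilbert space, with pairwise distances at least $h$. Let $\nu$ be uniform on any points $u_1,\dots,u_m$. If $F$ is 1-Lipschitz and has oscillation at most $h'=h/(2\sqrt{\log(10m)})$, then*
$$\Big|\int F\,d(\nu-\nu_*)\Big|\le29\,m\,L(\nu,\nu_*).$$

*Proof.* Let $n_j$ count the points $u_i$ in the open ball of radius $h/2$ around $y_j$. These balls are disjoint. If $n_j=0$, put $\rho_j=h'$. If $n_j=1$, let $\rho_j$ be the minimum of $h'$ and the distance from $y_j$ to that point.

Suppose that $n_j\le1$ and $t\ge\rho_j^{-2}$. Then $\sum_ie^{-t\|y_j-u_i\|^2}\le e^{-1}+\frac1{10}<\frac12$, so
$$\int e^{-t\|y_j-u\|^2}\,d(\nu_*-\nu)(u)\ge\frac1{2m}.$$
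For $t\ge h'^{-2}$, the Gaussian Gram matrix of the $y_j$ has row sums at most 2, and hence operator norm at most 2. The squares of these integrals therefore sum to at most $2Q_t(\nu_*-\nu)$. Thus, for every $t$,
$$Q_t(\nu_*-\nu)\ge\frac{\#\{j:n_j\le1,\ t\ge\rho_j^{-2}\}}{8m^2}.$$
Integrating against $\Lambda$ gives $L(\nu,\nu_*)\ge\sum_{n_j\le1}\rho_j/(8\sqrt\pi\,m^2)$.

Match each $y_j$ with $n_j=1$ to its point, and match the rest arbitrarily. Since $\sum_jn_j\le m$, at most $2\,\#\{j:n_j=0\}$ pairs are arbitrary. Therefore $|\int F\,d(\nu-\nu_*)|\le\frac2m\sum_{n_j\le1}\rho_j$. The claim follows because $16\sqrt\pi<29$. ∎

**Lemma A.3.** *Let $r$ be a unit vector, and let $v_1,\dots,v_m$ have pairwise distances at least $2h$, where $m\ge2$. There are a finitely supported law $\mu$ on $\bigcup_j(v_j+[0,h]r)$, a uniform law $\nu_*$ on $m$ of its support points, and a number $\eta>0$ with the following property. Every uniform $m$-point law $\nu$ with $L(\nu,\mu)\le L(\nu_*,\mu)+\eta$ satisfies*
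$$W_1(\nu^r,\mu^r)\ge ch/\log^2m,$$
*where $c$ is universal.*

*Proof.* Put $n=\lceil\log_2(10m)\rceil$ and
$$F(u)=\frac h{\pi n}\cos\Big(\frac{\pi n\langle r,u\rangle}h+\vartheta\Big).$$
This function satisfies the hypotheses of Lemma A.2. Since $|\cos|+|\sin|\ge1$, we can choose $\vartheta\in\{0,\pi/2\}$ with $\frac1m\sum_j|F(v_j)|\ge h/(2\pi n)$.

Draw $k_j,k_j'$ independently from $\mathrm{Binomial}(n,1/2)$, conditioned on opposite parities. Choose the parity of $k_j$ so that $(-1)^{k_j}F(v_j)\ge0$. Put
$$y_j=v_j+\frac{k_jh}n\,r,\qquad y_j'=v_j+\frac{k_j'h}n\,r,$$
and let $\nu_*,\nu'$ be the corresponding uniform laws. The $y_j$ are $h$-separated, and $\int F\,d(\nu_*-\nu')\ge h/(\pi n)$.

Expand $m^2\,\mathbb E L(\nu_*,\nu')$ over pairs $(j,l)$. Each diagonal term is at most $2h$.

For $j\ne l$, put $\Delta=v_j-v_l$. The function $z\mapsto(\|\Delta\|^2+2z\langle\Delta,r\rangle+z^2)^{1/2}$ is analytic and bounded by $2\|\Delta\|$ on $|z|<\|\Delta\|$. On $|z|\le h$, it is therefore within $8h2^{-n}$ of its Taylor polynomial of degree $n-1$. The two conditioned binomial laws share $n-1$ moments, so this polynomial cancels. The $(j,l)$ term is thus at most $32h2^{-n}$.

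It follows that some realization has $L(\nu_*,\nu')\le34h/m$. Fix it, and for $p\in(0,1)$ put
$$\mu=(1-p)\nu_*+p\nu',\qquad\eta=p^2h/m.$$
Then $L(\nu_*,\mu)\le34p^2h/m$. By the triangle inequality for $\sqrt L$, every $\nu$ as in the statement has $L(\nu,\nu_*)\le140p^2h/m$.

The function $F$ is a 1-Lipschitz function of $\langle r,u\rangle$. So Lemma A.2 gives
$$W_1(\nu^r,\mu^r)\ge\int F\,d(\nu-\mu)\ge\frac{ph}{\pi n}-4060\,p^2h.$$
Take $p=1/(8120\pi n)$. ∎

Suppose that every point of the segments $v_j+[0,h]r$ is a limit of embedded occupancy measures of deterministic, eventually absorbed paths from $x_0$. Suppose also that these paths can be taken disjoint.

Build a fan whose paths approximate the support points of $\mu$, with the same probabilities. The corresponding approximation of $\nu_*$ lies in $\mathcal D_m$. If the approximation is fine enough, the slack $\eta$ and Lemma A.1 make Lemma A.3 applicable to $\daleth_k(x_0)$ for all large $k$. Hence
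$$\liminf_k\mathrm{err}(\daleth_k)\ge ch/\log^2m.$$
It remains to find such segments.

*Part (a).* Choose an integer $S$ with $\log8/\log S<a$ and $S\ge2$. Choose distinct $z_1,\dots,z_S\in[0,1]$. Let $q$ be least with $\gamma^q\le1/4$, so that $\gamma^q\ge1/8$. Put $J=\lceil\log m/\log S\rceil$.

Consider state sequences that start at $x_0$ and take arbitrary values among the $z_s$ at times $q,2q,\dots,Jq$. At all other positive times they equal $z_1$. There are $S^J\ge m$ such sequences.

Consider two of them, and the first time at which they differ. Since $\gamma^q\le1/4$, their occupancy measures differ at some $z_s$ by at least $\frac23(1-\gamma)\gamma^{Jq}$. The kernel is characteristic, so embedding is injective on the finite-dimensional space of mass-zero measures on $\{z_s\}$. The embeddings $v_j$ of these sequences are therefore $c\gamma^{Jq}$-separated.

Replace the tail after time $Jq$ by an arbitrary word in $\{z_1,z_2\}$. This sweeps out a segment of length at least $c\gamma^{Jq}$ starting at $v_j$. Its direction is the unit vector $r$ proportional to $\kappa(z_2,\cdot)-\kappa(z_1,\cdot)$. We may thus take
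$$h=c\gamma^{Jq}\ge c\,m^{-\log8/\log S}.$$

By continuity of $\kappa$, each sequence can be approximated by a path through distinct nearby points that is absorbed after a long time. Different paths can use disjoint points. Finally, $h/\log^2m\ge c\,m^{-a}$.

*Part (b).* Let $r$ be any unit vector and put $2h=\frac14m^{-1/(d-1)}$. By volume comparison, a maximal $2h$-separated subset of the ball of radius $1/4$ in $r^\perp$ has at least $m$ points. Take these as the $v_j$.

Every point $y$ of the segments has $\|y\|\le3/8<\gamma$. The path that moves from $x_0=0$ to the absorbing state $y/\gamma$ embeds as $y$. A small perturbation makes all states distinct. ∎

### A.5 Proof of Theorem 4.1

We may assume that $m$ is large, since $\mathrm{err}\le2$. Absorb $\sigma$ into $\psi$ and enlarge $A\ge1$, so that the bound on $\Lambda$ holds for every admissible bandwidth.

**Step 1: from the loss to characteristic functions.** Let $\xi$ be a difference of two laws on the unit ball, with loss $L$. We claim that for every integer $\Omega\ge A$, every $\|r\|\le1$ and every real $|\omega|\le\Omega$,
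$$\Big|\int e^{i\omega\langle r,u\rangle}d\xi\Big|\le e^{C\Omega}\sqrt L+e^{-\Omega}.\tag{15}$$

Put $g(t)=\int e^{-t\|u\|^2+i\omega\langle r,u\rangle}d\xi$, so that the left side is $|g(0)|$. Expand $e^{i\omega\langle r,u\rangle}$ in a power series and apply Cauchy–Schwarz against (3). This gives $|g(t)|^2\le e^{\omega^2/(2t)}Q_t(\xi)$. By (2),
$$\int_\Omega^{2\Omega}|g(t)|^2dt\le e^{\Omega/2+2A\Omega}L.$$

We now extrapolate to $t=0$. Let $J=72\Omega$, and let $P$ be the Taylor polynomial of $g$ at zero of degree $J-1$. On $[0,2\Omega]$,
$$|g-P|\le2(2\Omega)^J/J!\le2(e/36)^J.$$

Expand $P$ in Legendre polynomials on $[\Omega,2\Omega]$. The point $t=0$ corresponds to $-3$, where the $j$th Legendre polynomial has modulus at most $6^j$. Cauchy–Schwarz gives
$$|g(0)|=|P(0)|\le J6^J\Big(\frac1\Omega\int_\Omega^{2\Omega}|P|^2\Big)^{1/2}\le e^{C\Omega}\sqrt L+2J2^{-J}.$$
This proves (15).

**Step 2: one update.** Sampling $m$ atoms independently from a target gives expected loss at most $\psi(4)/m$.

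If $S_{k,x}$ contains several bandwidths, we need one sample that works for all of them. Write $\sigma^{-2}=e^s$. By (2), for fixed $\xi$ the loss is
$$L(s)=2be^s\Big\|\int u\,d\xi\Big\|^2+\int Q_{te^s}(\xi)\,\Lambda(dt),$$
where $b$ and $\Lambda$ here refer to the unscaled profile.

For the empirical error $\xi$, the variable $L(s)$ is an average of $m^2$ centred kernel terms. The same is true of $L'(s)$, whose kernel is bounded because $0\le z\psi'(z)\le\psi(z)$. In either average, the diagonal contributes $O(1/m)$. The off-diagonal terms have mean zero, and those from distinct unordered pairs are uncorrelated. Hence $\mathbb E|L(s)|+\mathbb E|L'(s)|\le C/m$.

Integrating over the bounded range of $s$ gives $\mathbb E\sup_sL(s)\le C/m$. So every fitted update has loss at most $C/m$.

Take $\Omega=\lfloor c\log m\rfloor$ with $c$ small. Then (15) bounds the error in the characteristic function of each update by $\epsilon=Cm^{-c}$, for all $|\omega|\le\Omega$.

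**Step 3: propagation.** Fix $r$. Let $e_k(\omega)$ be the largest difference, over states, between the characteristic functions of $\daleth_k(x)^r$ and $\daleth^\pi(x)^r$.

The Bellman operator maps characteristic functions $\phi_x(\omega)$ to $e^{i\omega(1-\gamma)r(x)}\,\mathbb E\,\phi_{X'}(\gamma\omega)$. Therefore, for $|\omega|\le\Omega$,
$$e_{k+1}(\omega)\le\epsilon+e_k(\gamma\omega),\qquad e_k(\omega)\le2|\omega|.$$
Iterate this $\lceil H\log m\rceil$ times. For large $k$, we get $e_k(\omega)\le CHm^{-c}\log m$. This is at most $Cm^{-c/3}$ when $m\ge H^{2/c}$.

Reflect any 1-Lipschitz function on $[-1,1]$ that vanishes at zero to a 4-periodic function. By Jackson's theorem, it lies within $C/\Omega$ of a trigonometric polynomial with frequencies in $[-\Omega,\Omega]$. That polynomial has $O(\Omega)$ coefficients, each bounded by $C$. By Kantorovich duality, for large $k$,
$$\mathrm{err}(\daleth_k)\le \frac C\Omega+C\Omega\,m^{-c/3}\le\frac C{\log m}.\qquad∎$$

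### A.6 Proof of Proposition 4.2

Let $\ell_2$ be the Cramér distance, that is, the $L^2$ distance between distribution functions. Then $L_{\rm proj}(\nu,\mu)=2\sup_r\ell_2^2(\nu^r,\mu^r)$. For laws on $[-1,1]$, we have $\ell_2^2\le W_1\le\sqrt2\,\ell_2$.

By (1), every update is within $Cm^{-1/4}$ of its target in $\ell_2$, for every $r$. For each $r$, the scalar distributional Bellman operator is a $\sqrt\gamma$-contraction in the maximum of $\ell_2$ over states (Rowland et al., 2018). So $e_k=\max_x\sup_r\ell_2(\daleth_k(x)^r,\daleth^\pi(x)^r)$ satisfies
$$e_{k+1}\le Cm^{-1/4}+\sqrt\gamma\,e_k.$$
The claim follows from $(1-\sqrt\gamma)^{-1}\le2H$ and $\mathrm{err}(\daleth_k)\le\sqrt2\,e_k$. ∎
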